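# The Exact Trade-off Between Watermark Detectability and Speculative Sampling Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative sampling speeds up language models, and watermarking makes their output traceable. He et al. (2026) showed that the maximal acceptance rate is compatible with maximal watermark strength. Strength, however, describes a detector that knows the model. We show that for model-agnostic detectors the trade-off is real, and we determine it, optimizing over all keys, all unbiased token-by-token samplers, and all detectors. If the target has entropy at least $H$ per token and the draft is within total variation distance $\delta$, the best guaranteed decay rate of the $p$-value at acceptance rate $r$ is
$$H-\log H+\gamma-1-\Phi(r)+o(1)\qquad (H\to\infty),$$
where $\gamma$ is Euler's constant and $\Phi$ is explicit. The price $\Phi$ is zero up to $r=(1-\delta)/(1+\delta)$, is positive beyond it, and equals $\delta\log(1/\delta)$ at the maximal rate $1-\delta$. We obtain the curve for any number of drafts, and an exact curve at finite entropy under a bound on the top token probability. At maximal acceptance, a linear-time sampler has minimax power over large vocabularies at every text length and every false positive rate.

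## 1 Introduction

A language model watermark ties the sampled tokens to a secret key while leaving the distribution of the text unchanged (Aaronson, 2023; Dathathri et al., 2024). In deployment it must work together with speculative sampling, in which a small draft model proposes tokens for a large target model to verify (Chen et al., 2023; Leviathan et al., 2023). The two compete for the same choice. The watermark favors the token that the key scores highest, while speed favors the token that was already drafted.

Hu & Huang (2024) proved that a prescribed watermarked distribution cannot be preserved at the maximal acceptance rate. This leaves open whether some other watermark could do equally well. He et al. (2026) measured strength by the mutual information between token and key, and showed that a pseudorandom acceptance coin maximizes strength and acceptance together. They also noted that strength does not determine detectability, because the test that realizes it needs the token distributions. Later schemes improve detection empirically (Sander et al., 2026; Liu et al., 2026), and Liu et al. list a fundamental characterization of the trade-off as open.

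We ask how much evidence a detector that sees only the key and the text can obtain at a given acceptance rate. An answer needs both a scheme and a converse, and the converse must cover watermarks and detectors of arbitrary design.

**Contributions.**

- **A reduction to three clocks.** For any draft and target within distance $\delta$, a Gumbel key does at least as well as any strategy in a small game with three random times. The comparison holds in stochastic order, so it covers all monotone detection scores at once (Thm. 3.1).
- **The trade-off curve.** We prove that no scheme beats this game in the worst case. This gives an explicit curve at large Shannon entropy for any number of drafts (Thm. 3.2), and an exact curve at finite entropy (Thm. 3.3). With one draft, acceptance is free exactly up to $(1-\delta)/(1+\delta)$.
- **Optimal detection at maximal efficiency.** Using the winning time of the draft's race as the acceptance coin keeps the three guarantees of He et al. (Thm. 4.1). It also has minimax power in finite samples (Thm. 4.2). In contrast, an independent pseudorandom coin can have maximal strength and no detectability (Prop. 3.1).

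**Paper organization.** Section 2 gives background. Section 3 defines the detection rate and determines the curve. Section 4 treats maximal efficiency. Related work is in Appendix A, and the proofs are in Appendices B and C.

## 2 Preliminaries

Let $\mathcal W$ be a vocabulary of size $N$. We write $P$ and $Q$ for the target and draft next-token distributions, $\mathrm{Ent}$ for entropy in nats, and $\mathrm{TV}$ for total variation distance. $\mathrm{Exp}(a)$ is the exponential law with rate $a$, and $\mathrm{Exp}(0)$ is the point mass at $\infty$. If $E\sim\mathrm{Exp}(1)$, then $\mathbb E[-\log E]=\gamma$.

**Gumbel-max watermark.** At each position the key supplies fresh i.i.d. $\mathrm{Exp}(1)$ variables $(E_w)_{w\in\mathcal W}$. The output is the winner $Y=\arg\min_w E_w/P_w$ of a race, and the detector looks for small values of $E_Y$. We use two standard facts. The winner has law $P$ and is independent of the winning time $T=E_Y/P_Y\sim\mathrm{Exp}(1)$. Given both, the leftovers $E_w-P_wT$ for $w\neq Y$ are i.i.d. $\mathrm{Exp}(1)$. For any sampler with output $Y$, we call $E_Y/P_Y$ the *delay*. Smaller delays give more evidence.

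**Speculative sampling.** A draft $X\sim Q$ is kept with probability $\min\{1,P_X/Q_X\}$. Otherwise it is replaced by a draw from the normalized residual $(P-Q)_+$. The output has law $P$, and the acceptance rate $1-\mathrm{TV}(Q,P)$ is the largest possible for such a draft.

**Two known operating points.** Let $\delta=\mathrm{TV}(Q,P)$. Running the Gumbel-max rule for $Q$ and $P$ on the same key leaves the watermark intact, but guarantees only acceptance $(1-\delta)/(1+\delta)$ (Daliri et al., 2025). He et al. (2026) instead use independent keys for the draft, the coin, and the residual. They obtain acceptance $1-\delta$ and the maximal strength $I(Y;\text{key})=\mathrm{Ent}(P)$.

## 3 The Trade-off Curve for Detection

### 3.1 Quantification of Detectability

A *model* assigns a pair $(Q,P)$ to every prefix. It lies in a class $\mathcal C$ if all its pairs do. For $\delta\in(0,1)$ we study
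$$\mathcal C_{\rm ent}(H,\delta)=\{\mathrm{Ent}(P)\ge H,\ \mathrm{TV}(Q,P)\le\delta\},$$
$$\mathcal C_{\max}(k,\delta)=\{\max_wP_w\le 1/k,\ \mathrm{TV}(Q,P)\le\delta\}.$$
The first constrains the quantity that He et al. identify with maximal strength. The second uses the constraint of Li et al. (2025).

**Definition 3.1 (Scheme).** A scheme with $m$ drafts has a key $\zeta$ of arbitrary law, independent of the model. Let $(Q_t,P_t)$ be the pair at the current prefix $w_{<t}$.

- The *drafter* chooses a set $X_t$ of at most $m$ tokens as a function of $\zeta$, $(Q_s,P_s)_{s<t}$ and $Q_t$.
- The *verifier* chooses $w_t$ as a function of the same data and $P_t$.

The scheme is *valid on $\mathcal C$ with efficiency $r$* if, for every model in $\mathcal C$, the text $w_{1:n}$ has the target's law and $\frac1n\sum_t\mathbb P(w_t\in X_t)\ge r$.

Private coins are included in $\zeta$, which can only help the detector. We take $r\le1-\delta$, since on a large vocabulary the target may put mass $\delta$ on tokens that the drafter cannot guess.

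**Definition 3.2 (Detection rate).** A detector $\varphi(\zeta,w_{1:n})\in[0,1]$ has level $\alpha$ if $\mathbb E_\zeta\varphi(\zeta,w_{1:n})\le\alpha$ for every fixed text. A rate $R$ is *achievable* if there are valid schemes with efficiency $r$ and detectors of level $e^{-nR}$ whose power tends to one as $n\to\infty$, uniformly over models in $\mathcal C$. Let $R_m(\mathcal C,r)$ be the supremum of the rates that are achievable for every vocabulary size on which $\mathcal C$ is nonempty.

Thus $R_m$ is the decay rate of the $p$-value that can be guaranteed without knowing the model. It can be very different from strength.

**Proposition 3.1.** Consider the pseudorandom acceptance rule of He et al. (2026), with every position drafted. For every $n$ and every level-$\alpha$ detector, some model in $\mathcal C_{\max}(2,1/2)$ has strength $\log2$ at each position and gives power at most $\alpha$.

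**Remark 3.1 (Scope).** Definition 3.1 allows dependent keys, adaptive rules, and drafts whose law is not $Q$. It does not allow a decision to use the distributions at later positions. It also omits the bonus token emitted after a fully accepted block. Sampling bonus tokens by the Gumbel-max rule preserves all our lower bounds on detection, while our converses concern text in which every position is drafted.

### 3.2 Reduction to Three Clocks

Think of $P$ and $Q$ as sharing mass $1-\delta$, with mass $\delta$ private to each. Give each of the three parts an independent clock:
$$T_C\sim\mathrm{Exp}(1-\delta),\qquad T_P\sim\mathrm{Exp}(\delta),\qquad T_Q\sim\mathrm{Gamma}(m,\text{ rate }\delta).$$
The event $I=\{T_C<T_Q\}$ says that the best common token is among the $m$ drafts.

**Definition 3.3 (Clock rule).** A clock rule consists of a finite-valued *mode* $V$, independent of the clocks, and a possibly randomized choice $J\in\{C,P\}$ based on $V$ and the clocks. Its *delay* is $D=T_J$ and its *efficiency* is $\mathbb P(J=C,\ I)$. It is *balanced* if $\mathbb P(J=C)=1-\delta$.

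The mode lets the sampler alternate between strategies in a way known to the detector.

**Theorem 3.1 (Reduction).** Let $\mathrm{TV}(Q,P)\le\delta$, and fix a balanced clock rule with efficiency $r$. Let the key contain $V$ and independent $\mathrm{Exp}(1)$ variables $(E_w)$. Let $X$ consist of the $m$ tokens with the smallest finite values of $E_w/Q_w$, or all such tokens if there are fewer. Then some randomized verifier outputs $Y\sim P$ with $\mathbb P(Y\in X)\ge r$ and
$$\mathbb P(V=v,\ E_Y/P_Y\le x)\ \ge\ \mathbb P(V=v,\ D\le x)\qquad\text{for all }v,x.$$

A real token can belong to the common part and to a private part at once, yet it has only one variable $E_w$. The proof shows that giving its parts separate clocks can only hurt the verifier.

### 3.3 Trade-off Curves and Examples

For $z\ge0$ define the strictly decreasing functions
$$q(z)=\frac{1-\delta}{1-\delta+\delta z}\Big(\frac{\delta}{1+\delta z}\Big)^m,\qquad p(z)=\frac{1-\delta}{1-\delta+\delta z}-q(z),$$
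and set
$$r_0=p(1)=(1-\delta)\Big[1-\Big(\frac{\delta}{1+\delta}\Big)^m\Big].$$
For $\rho\in[r_0,1-\delta)$, let $a(\rho)\le1\le b(\rho)$ solve $p(a)=\rho$ and $q(b)=1-\delta-\rho$. The *price of efficiency* is
$$\Phi_m(r)=0\quad(r\le r_0),\qquad \Phi_m(r)=\int_{r_0}^r\log\frac{b(\rho)}{a(\rho)}\,d\rho\quad(r_0<r\le1-\delta).\tag{1}$$

**Theorem 3.2 (Trade-off at entropy $H$).** Fix $\delta\in(0,1)$, $m\ge1$ and $r\in[0,1-\delta]$. As $H\to\infty$,
$$R_m\big(\mathcal C_{\rm ent}(H,\delta),r\big)=H-\log H+\gamma-1-\Phi_m(r)+o(1).$$
The lower bound holds for every $H>1$ with $-\gamma/H$ in place of $o(1)$. The function $\Phi_m$ is convex, is positive for $r>r_0$, and satisfies
$$\Phi_1(1-\delta)=\delta\log\frac1\delta,\qquad \Phi_m(1-\delta)\le\Big(\frac{\delta}{1+\delta}\Big)^{m-1}\delta\log\frac1\delta .$$

The theorem separates two losses from the strength $H$. Not knowing the model costs $\log H+1-\gamma$, even without speculation. Speculation costs a further $\Phi_m(r)$, which is at most $1/e$ and decays geometrically in the number of drafts.

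At small entropy, the price can be a large fraction of the available evidence. Call $h:[0,\infty)\to\mathbb R$ a *score* if it is bounded and nonincreasing and $\mathbb Ee^{h(E)}\le1$ for $E\sim\mathrm{Exp}(1)$. For $m=1$, define
$$L(r)=\sup\ \mathbb E\,h_V(D/k),\tag{2}$$
where the supremum is over balanced clock rules with efficiency at least $r$ and over scores $(h_v)$. With $j=\delta k$, let
$$f(u)=(1-\delta)\,k(1-u)^{k-1}+\delta\, j(1-u)^{j-1},\qquad 0\le u\le1.\tag{3}$$

**Theorem 3.3 (Exact trade-off at finite entropy).** Let $1\le j<k$ be integers and $\delta=j/k$. For every $r\in[0,1-\delta]$,
$$R_1\big(\mathcal C_{\max}(k,\delta),r\big)=L(r).$$
The function $L$ is concave, and $L(1-\delta)=\int_0^1f\log f$. It equals the rate $L_0=\log k-1+1/k$ available without speculation if and only if $r\le(1-\delta)/(1+\delta)$.

Table 1 evaluates the two ends of the curve. In its first row, raising acceptance from $1/3$ to $1/2$ multiplies the required text length by about $4.5$.

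| $k$ | $\delta$ | Strength $\log k$ | Free acceptance $r_0$ | Rate at $r_0$ | Rate at $1-\delta$ |
|---|---|---|---|---|---|
| 2 | 1/2 | 0.69 | 1/3 | 0.19 | 0.04 |
| 3 | 1/3 | 1.10 | 1/2 | 0.43 | 0.17 |
| 4 | 1/4 | 1.39 | 3/5 | 0.64 | 0.33 |

*Table 1: Optimal model-agnostic rates on $\mathcal C_{\max}(k,\delta)$, in nats per token.*

## 4 Optimal Detection at Maximal Efficiency

### 4.1 Acceptance by Race Time

**Motivation.** The verifier in Thm. 3.1 comes from a separation argument. With one draft at maximal efficiency, it has a closed form. An independent coin rejects strong and weak drafts equally often. The winning time of the draft's race is also a valid coin, and it rejects the drafts that carry the least evidence.

**Algorithm 1** (one position, with key $(E_w)$).

1. Draft $X=\arg\min_wE_w/Q_w$, and set $T=E_X/Q_X$.
2. If $1-e^{-T}\le P_X/Q_X$, output $Y=X$.
3. Otherwise output $Y=\arg\min_{w:\,P_w>Q_w}\dfrac{E_w-Q_wT}{P_w-Q_w}$.

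Blocks are drafted and verified in the usual way, with $O(N)$ work per position. Racing on the leftovers in step 3 is due to Sander et al. (2026), who also describe a coin-free token-level variant. We do not claim the sampler as new. Our contribution here is part (d) below and the optimality that follows from it.

**Theorem 4.1.** Let $(Q,P)$ be any pair and $\delta=\mathrm{TV}(Q,P)$. Algorithm 1 has the following properties.

(a) **Unbiasedness:** $Y\sim P$.

(b) **Maximal efficiency:** $\mathbb P(Y=X)=1-\delta$.

(c) **Maximal strength:** $I(Y;(E_w))=\mathrm{Ent}(P)$.

(d) **Delay bound:** for every token $w$ and every $x\ge0$,
$$\mathbb P(Y=w,\ E_w>xP_w)\le\min\{P_w,Q_w\}\,e^{-x}+(P_w-Q_w)_+\,e^{-\delta x}.$$

### 4.2 Detection in Finite Samples

Let $\pi_n(\alpha)$ be the power of the most powerful level-$\alpha$ test of $n$ i.i.d. uniform variables against $n$ i.i.d. draws from the density $f$ in (3).

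**Theorem 4.2 (Minimax power).** Let $1\le j<k$ be integers, $\delta=j/k$, $n\ge1$ and $\alpha\in(0,1)$. Let $\mathcal C$ be the class of pairs with $\max_wP_w\le1/k$ and $\mathrm{TV}(Q,P)=\delta$.

(a) For Algorithm 1, the level-$\alpha$ test that rejects for large $\sum_t\log f(1-e^{-E_{t,w_t}})$ has power at least $\pi_n(\alpha)$ on every model in $\mathcal C$.

(b) Let $N\ge4k^2$. For every one-draft scheme valid on $\mathcal C$ with efficiency $1-\delta$, and every level-$\alpha$ detector, some model in $\mathcal C$ gives power at most $\pi_n(\alpha)+4nk^2/N$.

So over large vocabularies, one sampler attains the entire minimax ROC curve, and it needs to know none of $k,\delta,n,\alpha$.

**Remark 4.1.** On the models used for (b), every drafted block has likelihood ratio $0$ or $1$. Block verification (Sun et al., 2025) then makes the same decisions as token-by-token verification, so it does not escape the bound.

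## 5 Conclusion

For detectors that do not know the model, speculative sampling is free up to a sharp threshold and has an unavoidable price beyond it. We determined that price and showed that the Gumbel key attains the optimal curve throughout.

The results are worst-case statements under ideal keys, and we report no experiments. Three questions remain. The converse in Thm. 3.3 needs $\delta k$ to be an integer, and the exact curve for other parameters is open. A closed-form optimal verifier between the two endpoints would be useful. Finally, a drafter that searches over future positions falls outside Definition 3.1 and might turn extra draft computation into evidence.

## References

- S. Aaronson. Watermarking of large language models. Talk at the Simons Institute, 2023.
- M. Bavarian, B. Ghazi, E. Haramaty, P. Kamath, R. Rivest, M. Sudan. Optimality of correlated sampling strategies. *Theory of Computing*, 2020.
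- C. Chen et al. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318, 2023.
- M. Daliri, C. Musco, A. T. Suresh. Coupling without communication and drafter-invariant speculative decoding. *ISIT*, 2025. arXiv:2408.07978.
- S. Dathathri et al. Scalable watermarking for identifying large language model outputs. *Nature*, 2024.
- J. Dong, A. Roth, W. Su. Gaussian differential privacy. *JRSS B*, 2022.
- W. He, X. Li, L. Shen, W. Su, Q. Long. Improving the trade-off between watermark strength and speculative sampling efficiency for language models. *ICLR*, 2026. arXiv:2602.01428.
- Z. Hu, H. Huang. Inevitable trade-off between watermark strength and speculative sampling efficiency for language models. *NeurIPS*, 2024.
- B. Huang et al. Towards optimal statistical watermarking. arXiv:2312.07930, 2023.
- S. Kobus, D. Gündüz. Speculative sampling via exponential races. 2025.
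- T. Lattimore. Refined detection for Gumbel watermarking. arXiv:2603.30017, 2026.
- Y. Leviathan, M. Kalman, Y. Matias. Fast inference from transformers via speculative decoding. *ICML*, 2023.
- X. Li, F. Ruan, H. Wang, Q. Long, W. Su. A statistical framework of watermarks for large language models: pivot, detection efficiency and optimal rules. *Annals of Statistics*, 2025.
- Y. Liu, S. Wan, Z. Gao, D. Gündüz. Watermarkable multi-draft speculative sampling via Poisson processes. arXiv:2609.21858, 2026.
- J. Rowan, B. Phan, A. Khisti. List-level distribution coupling with applications to speculative decoding and lossy compression. arXiv:2506.05632, 2025.
- T. Sander, P. Fernandez, et al. TextSeal2: Distortion-free LLM watermarking with copula mixing and memoryless races. arXiv:2610.40613, 2026.
- Z. Sun et al. Block verification accelerates speculative decoding. *ICLR*, 2025.
- D. Tsur et al. HeavyWater and SimplexWater: Distortion-free LLM watermarks for low-entropy next-token predictions. arXiv:2506.06409, 2025.

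## Appendix A. Related Work

**Speculative sampling with shared randomness.** Bavarian et al. (2020) showed that $(1-\delta)/(1+\delta)$ is the best worst-case agreement rate for two samplers that do not communicate. Their hard instances are uniform distributions on overlapping sets, as are our flat pairs in Appendix B.5. Shared Gumbel variables were used for speculative sampling by Daliri et al. (2025) and Kobus & Gündüz (2025), and with lists of drafts by Rowan et al. (2025) and Liu et al. (2026). The free part of our curve is attained by a coupling of this kind. Our verifier may use the draft freely, so the converse of Bavarian et al. does not apply to it.

The closest work at maximal efficiency is Sander et al. (2026). They prove that their residual race preserves the output law and the acceptance rate, and they evaluate its detection power empirically.

**Limits of watermark detection.** Huang et al. (2023) formulated minimax model-agnostic watermarking. Li et al. (2025) found optimal scores for a given watermark under a bound on the top probability. Tsur et al. (2025) viewed watermark design as optimal transport, a view that underlies our use of multipliers. Lattimore (2026) proved near-optimality of the Gumbel watermark using power-law statistics and symmetric random models, and our converses use random models in the same way. These works do not impose an acceptance constraint. The induction in Appendix C.2 follows the idea of the composition theorem of Dong et al. (2022).

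## Appendix B. Proofs for Section 3

### B.1 Proof of Proposition 3.1

Fix two tokens. At every prefix let $P$ be uniform on them, and let $Q$ be a point mass on one of them, chosen uniformly and independently across prefixes. The draft is that token. It is kept if the pseudorandom coin is below $1/2$, and otherwise the other token is emitted.

For a fixed model, the output is a uniform token determined by the key, so the strength is $\log 2$. Averaged over models, $w_t$ is uniform given the key and $w_{<t}$. The text is then independent of the key, so the average power is at most $\alpha$. ∎

### B.2 Proof of Theorem 3.1

We first show that for all bounded nonincreasing functions $h_v$, all $\lambda\in\mathbb R^{\mathcal W}$ and all $\beta\ge0$,
$$\mathbb E\max_{w:P_w>0}\big\{h_V(E_w/P_w)+\lambda_w+\beta\mathbf 1_{w\in X}\big\}\ \ge\ \mathbb Eh_V(D)+\sum_wP_w\lambda_w+\beta r.\tag{4}$$

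Consider any pairs $(S^P_w,S^Q_w)$ with marginals $\mathrm{Exp}(P_w)$ and $\mathrm{Exp}(Q_w)$, independent across tokens and independent of $V$. Let $X$ be the (at most) $m$ tokens with the smallest finite $S_w^Q$, and put
$$\Lambda=\max_{w:P_w>0}\{h_V(S^P_w)+\lambda_w+\beta\mathbf 1_{w\in X}\}.$$
The left side of (4) is $\mathbb E\Lambda$ for the coupling $(E_w/P_w,E_w/Q_w)$.

**Step 1: this coupling maximizes $\mathbb E\Lambda$.** We change one token $w$ at a time. If $P_wQ_w=0$, there is only one coupling. Otherwise condition on $V$ and on the other tokens. Then $w\in X$ exactly when $S_w^Q<\tau$, where $\tau\le\infty$ is the $m$-th smallest of the other draft times.

Let $M_0$ be the maximum over the other tokens when $w\in X$, and $M_1$ the same maximum when $w\notin X$. Removing $w$ from the list frees a place, so $M_1\ge M_0$. With $y=h_V(S_w^P)+\lambda_w$,
$$\Lambda=\max\{y,M_1\}+\mathbf 1\{S_w^Q<\tau\}\,g(y),\qquad g(y)=\max\{y+\beta,M_0\}-\max\{y,M_1\}.$$
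The derivative of $g$ is $\mathbf 1\{y>M_0-\beta\}-\mathbf 1\{y>M_1\}\ge0$, so $g(y)$ is nonincreasing in $S_w^P$.

The mean of the first term and the probability of $\{S_w^Q<\tau\}$ depend only on the marginals. The mean of the second term is therefore largest when this event is a lower level set of $S^P_w$. That is the case for $(E_w/P_w,E_w/Q_w)$.

**Step 2: another coupling simulates the clocks.** Put
$$c_w=\frac{(1-\delta)\min\{P_w,Q_w\}}{1-\mathrm{TV}(Q,P)},$$
so that $c_w\le\min\{P_w,Q_w\}$ and $\sum_wc_w=1-\delta$. Independently take $C_w\sim\mathrm{Exp}(c_w)$, $B_w\sim\mathrm{Exp}(P_w-c_w)$, and Poisson processes of rate $Q_w-c_w$ with first arrivals $A_w$. Set
$$S_w^P=\min\{C_w,B_w\},\qquad S_w^Q=\min\{C_w,A_w\}.$$

Let $T_C=\min_wC_w$ and $T_P=\min_wB_w$, attained at $w_C$ and $w_P$. Let $T_Q$ be the $m$-th arrival of the superposed processes. These times have the joint law of the three clocks. The tokens $w_C$ and $w_P$ are independent of the times and have laws $c/(1-\delta)$ and $(P-c)/\delta$.

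Apply the clock rule. Since it is balanced, $w_J\sim P$. Also $S^P_{w_J}\le D$. On $I$, fewer than $m$ tokens have $S_w^Q<T_C$, while $S^Q_{w_C}\le T_C$, so $w_C\in X$. Evaluating the maximum at $w_J$ shows that $\mathbb E\Lambda$ is at least the right side of (4). With Step 1, this proves (4).

**Step 3: separation.** A randomized verifier is a measurable map from $(V,(E_w))$ to distributions on the support of $P$. These maps form a convex, weak-* compact subset of $L^\infty$. Each requirement in the theorem is a weak-* continuous linear equality or inequality. By compactness, it suffices to satisfy the marginal constraints, the acceptance constraint, and finitely many delay constraints, indexed by $(v_i,x_i)$.

The values of these functionals form a compact convex set in finite dimensions. If this set missed the closed convex set of feasible values, a linear functional would separate them strictly. Its coefficients would be some $\lambda_w$ on the marginals, $\beta\ge0$ on acceptance, and $\mu_i\ge0$ on the delay constraints. Take $h_v(x)=\sum_{i:v_i=v}\mu_i\mathbf 1\{x\le x_i\}$. Every verifier, including the pointwise maximizer, would then have value strictly below the right side of (4). This contradicts (4). ∎

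### B.3 Three lemmas

**Lemma B.1 (Achievability).** Suppose that $\mathbb Ee^{h_v(E)}\le1$ and $\mathbb Eh_v(E)^2<\infty$ for each $v$. Suppose also that for each pair in $\mathcal C$, some verifier for the drafter of Thm. 3.1 has $Y\sim P$, $\mathbb P(Y\in X)\ge r$ and $\mathbb Eh_V(E_Y)\ge R'$. Then $R_m(\mathcal C,r)\ge R'$.

*Proof.* Use independent keys at all positions, and reject when $\sum_th_{V_t}(E_{t,w_t})\ge nR$. By Markov's inequality the level is at most $e^{-nR}$. For watermarked text, each summand has conditional mean at least $R'$ and conditional second moment at most $N\max_v\mathbb Eh_v(E)^2$. For $R<R'$, Chebyshev's inequality for martingales shows that the power tends to one uniformly over models. ∎

**Lemma B.2 (Converse).** Let $(Q,P,\lambda)$ be random, with $(Q,P)$ taking finitely many values in $\mathcal C$ and $\lambda\in\mathbb R^{\mathcal W}$ bounded. Let $\beta\ge0$. Suppose that for every $h:\mathcal W\to[-\infty,\infty)$ with $\frac1N\sum_we^{h(w)}=1$, and every list $X=X(Q)$ of size at most $m$, the variable
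$$Z=\max_{w:P_w>0}\{h(w)+\lambda_w+\beta\mathbf 1_{w\in X}\}$$
satisfies $\mathbb EZ-\mathbb E\sum_wP_w\lambda_w\le K$. Then $R_m(\mathcal C,r)\le K-\beta r$.

*Proof.* Draw an independent triple at every prefix and run a valid scheme. Let $\mathbb P_1$ be the law of $(\zeta,w_{1:n})$. Let $\mathbb P_0$ be the law of $\zeta$ together with an independent uniform text. Put $h_t(w)=\log\big(N\,\mathbb P_1(w_t=w\mid\zeta,w_{<t})\big)$. The chain rule gives
$$D_{\rm KL}(\mathbb P_1\|\mathbb P_0)=\sum_t\mathbb Eh_t(w_t).\tag{5}$$

Given $\zeta$ and the earlier pairs, $h_t$ is fixed, the current triple is a fresh draw, and $X_t$ is a function of $Q_t$. So the hypothesis applies, and
$$\mathbb Eh_t(w_t)+\mathbb E\lambda_{t,w_t}+\beta\,\mathbb P(w_t\in X_t)\le K+\mathbb E\sum_wP_{t,w}\lambda_{t,w}.$$
Given all the triples, the text has the target's law, so the $\lambda$ terms cancel. Hence (5) is at most $n(K-\beta r)$.

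A level-$\alpha$ detector rejects with probability at most $\alpha$ under $\mathbb P_0$. If its power is at least $\pi$ on every model, data processing gives
$$D_{\rm KL}(\mathbb P_1\|\mathbb P_0)\ge\pi\log(1/\alpha)-\log2.\tag{6}$$
Take $\alpha=e^{-nR}$ and let $n\to\infty$ with $\pi\to1$. ∎

**Lemma B.3 (The best list).** Let $x_1\ge\dots\ge x_l\ge-\infty$ and $\beta\ge0$. Let $\xi\in\{0,1\}^l$ be exchangeable. Let $B$ be integrable, bounded below and independent of $\xi$. Among sets $X$ of size at most $m$,
$$\mathbb E\max\Big\{B,\ \max_{i:\xi_i=1}(x_i+\beta\mathbf 1_{i\in X})\Big\}$$
is maximized by $X=\{1,\dots,\min\{m,l\}\}$.

*Proof.* Since $B$ is bounded below, we may replace entries $-\infty$ by a very negative number. The expectation is a symmetric, convex, nondecreasing function of the vector $(x_i+\beta\mathbf 1_{i\in X})_i$. In particular, enlarging $X$ does not decrease it. If $x_i\ge x_{i'}$, then $(x_i,x_{i'}+\beta)$ is a convex combination of $(x_i+\beta,x_{i'})$ and its transposition. So moving a place in the list from $i'$ to $i$ does not decrease it either. ∎

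### B.4 Proof of Theorem 3.2

**Step 1: the optimal clock rule.** Condition on $T_Q$ and use $\mathbb Ee^{-sT_Q}=(\delta/(\delta+s))^m$ to get
$$\mathbb P(I^c,\ T_P>zT_C)=\mathbb E\int_{T_Q}^\infty(1-\delta)e^{-(1-\delta+\delta z)x}dx=q(z).$$
Since $\mathbb P(T_P>zT_C)=(1-\delta)/(1-\delta+\delta z)$, we also have $\mathbb P(I,\ T_P>zT_C)=p(z)$.

Let $r\in[r_0,1-\delta]$, $a=a(r)$ and $b=b(r)$, taking limits if $r=1-\delta$. Choose $J=C$ when $T_P/T_C>a$ on $I$, and when $T_P/T_C>b$ on $I^c$. This rule has efficiency $p(a)=r$. It is balanced because $p(a)+q(b)=1-\delta$.

Compare its delay with $D_0=\min\{T_C,T_P\}\sim\mathrm{Exp}(1)$. They differ only when $T_P/T_C$ lies in $(a,1]$ on $I$ or in $(1,b]$ on $I^c$. Therefore
$$\mathbb E\log\frac D{D_0}=\int_a^1\log\frac1z\,|p'(z)|\,dz+\int_1^b\log z\,|q'(z)|\,dz=\Phi_m(r),$$
by the substitutions $\rho=p(z)$ and $\rho=1-\delta-q(z)$. Thus
$$\mathbb E[-\log D]=\gamma-\Phi_m(r).\tag{7}$$

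For $r<1-\delta$, set $y=-\log b$ and $\beta=\log(b/a)\ge0$. The rule selects the larger entry of
$$Z^*=\max\{-\log T_C+y+\beta\mathbf 1_I,\ -\log T_P\},$$
so
$$\mathbb EZ^*=\gamma-\Phi_m(r)+y(1-\delta)+\beta r.\tag{8}$$
For $r<r_0$, use the rule for $r_0$ and take $y=\beta=0$. Then (7) and (8) still hold.

**Step 2: properties of $\Phi_m$.** The integrand in (1) is increasing and is positive for $\rho>r_0$. This gives convexity and positivity.

For $m=1$ and $r=1-\delta$, the rule chooses $C$ exactly on $I$. Its delay has law
$$(1-\delta)\,\mathrm{Exp}(1)+\delta\,\mathrm{Exp}(\delta),\tag{9}$$
and (7) gives $\Phi_1(1-\delta)=\delta\log(1/\delta)$.

For general $m$, show the number of drafts as a subscript and put $\theta=(\delta/(1+\delta))^{m-1}$. Then $q_m(1)=\theta q_1(1)$, and $q_m\le\theta q_1$ on $[1,\infty)$. For $0\le\eta<q_1(1)$, evaluate $a_m,b_m$ at $p_m(1)+\theta\eta$ and $a_1,b_1$ at $p_1(1)+\eta$. We have $q_m(b_m)=\theta q_1(b_1)\ge q_m(b_1)$, so $b_m\le b_1$. Since the event $I$ grows with $m$,
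$$p_m(a_1)-p_m(1)\ge p_1(a_1)-p_1(1)=\eta\ge p_m(a_m)-p_m(1),$$
so $a_m\ge a_1$. Integrating over $\eta$ gives $\Phi_m(1-\delta)\le\theta\,\Phi_1(1-\delta)$.

**Step 3: achievability.** Let $h(x)=-(1-1/H)\log x-\log\Gamma(1/H)$, so that $\mathbb Ee^{h(E)}=1$. Apply Thm. 3.1 to the rule of Step 1. By (7),
$$\mathbb E[-\log E_Y]=\mathrm{Ent}(P)+\mathbb E[-\log(E_Y/P_Y)]\ge H+\gamma-\Phi_m(r).$$
Since $\Gamma(1/H)=H\,\Gamma(1+1/H)\le H$, we obtain
$$\mathbb Eh(E_Y)\ge H-\log H+\gamma-1-\Phi_m(r)-\gamma/H.$$
Lemma B.1 gives the lower bound.

**Step 4: a hard random pair.** The rate $R_m$ is nonincreasing in $r$ and $\Phi_m$ is continuous, so it suffices to prove the converse for $r<1-\delta$. We spread the target's mass over many scales, so that a detector cannot tune itself to one of them. Set
$$s_0=\sqrt H,\qquad s_1=s_0+H^2,\qquad 1/\varepsilon=H-\sqrt H+H^{-1/2},\qquad \delta'=\delta-1/H.$$
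Let $\omega(s)=c\,\varepsilon e^{-\varepsilon(s-s_0)}$ be a probability density on $[s_0,s_1]$. Then $c=1+O(e^{-H})$, and the mean of $\omega$ is $\bar s=H+H^{-1/2}+O(H^2e^{-H})$.

Let $\nu$ be the finite measure $e^s\omega(s)\,ds\otimes\mathrm{Unif}(\mathcal W)$. Take independent Poisson processes of *common*, *$Q$-only* and *$P$-only* points, with intensities $(1-\delta')\nu$, $\delta'\nu$ and $\delta'\nu$. A point $(s,w)$ gives weight $e^{-s}$ to token $w$. Define $Q$ by normalizing the common and $Q$-only weights, and $P$ by normalizing the common and $P$-only weights.

For a process of intensity $u\nu$ with $u\le1$, the sums $\sum e^{-s}$ and $\sum se^{-s}$ have means $u$ and $u\bar s$, and variances at most $s_1^2e^{-s_0}$. Let $G$ be the event that all six sums are within $H^{-2}$ of their means and that all points carry different tokens. The total mass $|\nu|$ does not depend on $N$, so we may choose $N$ with $(|\nu|^2+m|\nu|)/N\le1/H$. Chebyshev's inequality and a union bound over pairs of points give $\mathbb P(G)\to1$.

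On $G$, write $s_w$ for the scale of token $w$, and $M_C,M_Q,M_P$ for the three total weights. For large $H$,
$$\mathrm{TV}(Q,P)=1-\frac{M_C}{M_C+\max\{M_Q,M_P\}}=\delta'+O(H^{-2})\le\delta,$$
$$\sum_wP_ws_w=\bar s+O(1/H),\qquad \mathrm{Ent}(P)=\sum_wP_ws_w+\log(M_C+M_P)\ge H.$$
We use this pair conditioned on $G$. To make it finitely supported, round the exponent of each weight to a multiple of $H^{-4}$. The resulting changes are absorbed by the error terms above.

Put $\kappa=c\,\varepsilon e^{\varepsilon s_0}/(1-\varepsilon)$. On the support of $P$, define
$$\lambda_w=-(1-\varepsilon)s_w-\log\kappa+y\,\mathbf 1\{w\text{ is common}\},$$
and let $\lambda_w=0$ elsewhere. Since $\varepsilon(\bar s-s_0)\to1$, we have uniformly on $G$
$$-\sum_wP_w\lambda_w=H-1-\log H-y(1-\delta)+o(1).\tag{10}$$

**Step 5: every $h$ is dominated by the three clocks.** Fix $h$ and $X(\cdot)$ as in Lemma B.2, and work first without conditioning on $G$. Set $X=\emptyset$ if the common and $Q$-only points are absent or repeat a token.

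Give the point $(s,w)$ the *value* $h(w)-(1-\varepsilon)s-\log\kappa$. The $\nu$-measure of the points with value above $z$ is at most
$$\frac1N\sum_w\int_{-\infty}^{\infty}\mathbf 1\{(1-\varepsilon)s<h(w)-z-\log\kappa\}\;c\,\varepsilon e^{\varepsilon s_0}e^{(1-\varepsilon)s}\,ds=\frac1N\sum_we^{h(w)-z}=e^{-z}.\tag{11}$$
Consider a process of intensity $u\nu$. By (11) and the quantile construction of Poisson processes, it can be coupled with a rate-$u$ process $\Gamma_1<\Gamma_2<\cdots$ on $(0,\infty)$ so that its $i$-th largest value is at most $-\log\Gamma_i$ for all $i$.

Add $y$ to the value of each common point, and a further $\beta$ if its token is in $X$. Let $Z'$ be the maximum of these numbers and of the values of the $P$-only points. On $G$ we have $Z\le Z'+\beta\mathbf 1_A$, where $A$ is the event that $X$ contains a $P$-only token. Since $X$ is independent of the $P$-only process, $\mathbb P(A)\le m|\nu|/N\le1/H$.

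Fix $z_0\in\mathbb R$. Condition on the union of the common and $Q$-only points, without their labels. The list is then fixed, and the labels are i.i.d. By Lemma B.3, replacing the list by the $m$ points of largest value does not decrease $\mathbb E\max\{Z',z_0\}$.

Next apply the coupling to this union and to the $P$-only process, keeping labels attached to ranks and giving the added points fresh labels. This does not decrease the expectation either. The best common point now has value $-\log T_C$, and it is listed exactly when $T_C<T_Q$. Hence
$$\mathbb E\max\{Z',z_0\}\le\mathbb E_{\delta'}\max\{Z^*,z_0\},$$
where the subscript means that the clocks have parameter $\delta'$. It follows that
$$\mathbb E[Z\mid G]\le z_0+\frac{\mathbb E_{\delta'}\max\{Z^*,z_0\}-z_0+\beta/H}{\mathbb P(G)}.$$

The right side does not depend on $h$ or $X$. By dominated convergence, it tends to $\mathbb EZ^*$ as $H\to\infty$ and then $z_0\to-\infty$. By (8) and (10), Lemma B.2 applies with
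$$K-\beta r=H-\log H+\gamma-1-\Phi_m(r)+o(1).\qquad∎$$

### B.5 Proof of Theorem 3.3

We use the following *flat pair*. Draw $k+j$ i.i.d. uniform tokens, and condition on the event $G$ that they are distinct. Note that $\mathbb P(G)\ge1-2k^2/N$. Let $Q$ be uniform on the first $k$ tokens. Mark a uniformly random $k-j$ of them as common. Call the last $j$ tokens $P$-only, and let $P$ be uniform on the common and $P$-only tokens. Then $\max_wP_w=1/k$ and $\mathrm{TV}(Q,P)=\delta$.

**Lemma B.4.** Let $N\ge4k^2$, and draw independent flat pairs at all prefixes. Run a one-draft scheme that is valid on the class of flat pairs with efficiency $1-\delta$. Let $F(u)=\int_0^uf$. Then almost surely, for all $t$ and all $S\subseteq\mathcal W$,
$$\mathbb P(w_t\in S\mid\zeta,w_{<t})\le F(|S|/N)/\mathbb P(G).$$

*Proof.* Condition on $\zeta$, the earlier pairs and $Q_t$. A draft in the support of $Q_t$ lies in the support of $P_t$ with probability $1-\delta$. Any other draft does so with probability $j/(N-k)<1-\delta$. The output always lies in the support of $P_t$. So efficiency $1-\delta$ forces, almost surely at every position, that the draft is in the support of $Q_t$ and is accepted whenever it is common.

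By unbiasedness, the output is common with probability exactly $1-\delta$. It is therefore $P$-only whenever the draft is not common. Whether the draft is common is independent of $\zeta$, the earlier pairs and the $k+j$ tokens. Hence the probability in question is at most
$$(1-\delta)\,\mathbb P(\text{one of the first }k\text{ is in }S\mid G)+\delta\,\mathbb P(\text{one of the last }j\text{ is in }S\mid G).$$
Without the conditioning on $G$, this expression equals $F(|S|/N)$. ∎

**Achievability.** On $\mathcal C_{\max}(k,\delta)$ we have $E_Y\le(E_Y/P_Y)/k$. Thm. 3.1 gives $\mathbb Eh_V(E_Y)\ge\mathbb Eh_V(D/k)$, and Lemma B.1 gives $R_1\ge L(r)$.

**The two ends of the curve.** Every rule has $D\ge D_0$, and $D_0/k\sim\mathrm{Exp}(k)$. By the Gibbs inequality, every score satisfies
$$\mathbb Eh(D/k)\le\mathbb Eh(D_0/k)\le D_{\rm KL}(\mathrm{Exp}(k)\,\|\,\mathrm{Exp}(1))=L_0.\tag{12}$$
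Let $h^*(x)=\log k-(k-1)x$ be the corresponding log-likelihood ratio. For a function $h$ and $\eta>0$, write
$$h^\eta=\log\frac{e^h+\eta}{1+\eta}\ \ge\ \max\{h-\eta,\ z_0\},\qquad z_0=\log\frac\eta{1+\eta}.$$
The rule with $D=D_0$ is balanced and has efficiency $r_0$. Using it with the scores $(h^*)^\eta$ shows that $L(r)=L_0$ for $r\le r_0$.

At $r=1-\delta=\mathbb P(I)$, a balanced rule must choose $C$ exactly on $I$. By (9), the variable $1-e^{-D/k}$ then has density $f$ and is independent of $V$. Since $f$ is bounded and decreasing, the same Gibbs argument gives $L(1-\delta)=\int f\log f$.

**Strict loss beyond $r_0$.** Let $r=r_0+2\sigma$ with $\sigma>0$, and let $D_1=\max\{T_C,T_P\}$. A rule with efficiency at least $r$ has $\mathbb P(D=D_1)\ge2\sigma$. So the modes $v$ with $\mathbb P(D=D_1\mid V=v)\ge\sigma$ have total probability at least $\sigma$. By (12), it suffices to bound $\mathbb Eh(D/k)$ away from $L_0$ over all scores and all one-mode rules, balanced or not, with $\mathbb P(D=D_1)\ge\sigma$.

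Suppose instead that a sequence of such scores $h_i$ and rules with delays $D^{(i)}$ approaches $L_0$. Put $\Delta_i=(h_i-h^*)(D_0/k)$. Then $\mathbb Ee^{\Delta_i}\le1$, and $\mathbb E\Delta_i\to0$ by (12). Hence $\mathbb E[e^{\Delta_i}-1-\Delta_i]\to0$, so $\Delta_i\to0$ in probability. By absolute continuity, $(h_i-h^*)(D_1/k)\to0$ in probability too.

The nonnegative variables $W_i=h_i(D_0/k)-h_i(D_1/k)$ therefore converge in probability to $(1-1/k)(D_1-D_0)>0$. So $\mathbb E[W_i\mathbf 1\{D^{(i)}=D_1\}]$ stays bounded away from zero. This quantity is the gap in the first inequality of (12), which must tend to zero. We have a contradiction.

**Converse for $r<1-\delta$.** Let $L(r,c)$ be (2) with balance replaced by $\mathbb P(J=C)=c$. Mixing rules through the mode shows that $L(r,c)$ is concave. It is nonincreasing in $r$, and it is finite whenever $c\in[0,1]$ and $r\le\min\{c,1-\delta\}$. So it has a supergradient $(-\beta,-y)$ at $(r,1-\delta)$, with $\beta\ge0$. Applying the supergradient inequality to the pointwise maximizing rule gives, for every score $g$,
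$$\mathbb E\max\{g(T_C/k)+y+\beta\mathbf 1_I,\ g(T_P/k)\}\le K_0:=L(r)+\beta r+y(1-\delta).\tag{13}$$

Use Lemma B.2 with the flat pair and $\lambda_w=y\mathbf 1\{w\text{ is common}\}$, so that $\sum_wP_w\lambda_w=y(1-\delta)$. Given $h$, the value of $h^\eta$ at a uniform token has the law of $g(E)$ for some score $g$, by monotone rearrangement.

Before conditioning on $G$, the $k+j$ tokens thus have values $g(E_i)$ with $E_i$ i.i.d. $\mathrm{Exp}(1)$. Define $Z'$ from these values as in Step 5 above, and note that $Z'\ge z_0$. By Lemma B.3, $\mathbb EZ'$ is largest when the draft has the smallest $E_i$ among the first $k$. The minima of $kE_i$ over the three groups of tokens are exactly the three clocks. So (13) gives $\mathbb EZ'\le K_0$, and
$$\mathbb E[Z\mid G]\le\eta+z_0+\frac{K_0-z_0+\beta j/N}{\mathbb P(G)}.$$
Let $N\to\infty$ and then $\eta\to0$. Lemma B.2 yields $R_1\le L(r)$.

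**Converse for $r=1-\delta$.** Use flat pairs, and let $h_t$ be as in (5). Let $g$ be the decreasing rearrangement of $h_t^\eta$ as a step function on $[0,1]$, so that $\int e^g=1$. Integrating Lemma B.4 over the upper level sets of $h_t^\eta$ gives
$$\mathbb E[h_t(w_t)\mid\zeta,w_{<t}]\le\eta+z_0+\frac{\int gf-z_0}{\mathbb P(G)}\le\eta+z_0+\frac{\int f\log f-z_0}{\mathbb P(G)}.$$
Apply (5) and (6), then let $N\to\infty$ and $\eta\to0$. This gives $R_1\le\int f\log f=L(1-\delta)$. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 4.1

The variable $1-e^{-T}$ is uniform and independent of $X\sim Q$. So step 2 is the standard acceptance test, and the rejection event $\mathcal R$ has probability $\delta$.

On $\mathcal R$ we have $P_X<Q_X$, so $X$ does not enter the second race. Given $(X,T)$, the leftovers in that race are i.i.d. $\mathrm{Exp}(1)$. Its winner therefore has law $(P-Q)_+/\delta$, and its winning time $S$ has law $\mathrm{Exp}(\delta)$. Given $\mathcal R$, the winner, $S$ and $(X,T)$ are independent. This proves (a) and (b). Part (c) holds because $Y$ is a function of the key.

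For (d), we may assume $P_w>0$.

**Case 1: $P_w\le Q_w$.** Let $\rho=P_w/Q_w$. The output is $w$ exactly when $X=w$ and $1-e^{-T}\le\rho$, and the delay is then $T/\rho$. By concavity,
$$\mathbb P(Y=w,\ E_w\le xP_w)=Q_w\min\{\rho,\,1-e^{-\rho x}\}\ge P_w(1-e^{-x}).$$
Subtracting from $\mathbb P(Y=w)=P_w$ gives the claim.

**Case 2: $P_w>Q_w$.** Let $\sigma=Q_w/P_w$. If $\sigma=0$, the delay is $S$ and (d) is an equality. Otherwise the delay is $\sigma T$ when $w$ is drafted, and $\sigma T+(1-\sigma)S$ when $w$ wins the second race. Thus
$$\mathbb P(Y=w,\ E_w>xP_w)=Q_we^{-x/\sigma}+\frac{P_w-Q_w}{\delta}\,\mathbb P\big(\mathcal R,\ \sigma T+(1-\sigma)S>x\big).$$
Split according to whether $S>x$, and use $\mathbb P(\mathcal R,\ T>z)\le e^{-z}$. The last probability is at most
$$\delta e^{-\delta x}+\int_0^x\delta e^{-\delta s}\,e^{-(x-(1-\sigma)s)/\sigma}\,ds\ \le\ \delta e^{-\delta x}+\frac{\delta\sigma}{1-\sigma}\big(e^{-x}-e^{-x/\sigma}\big),$$
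where we bounded $e^{-\delta s}$ by $1$. Since $(P_w-Q_w)\sigma/(1-\sigma)=Q_w$, the terms in $e^{-x/\sigma}$ cancel. What remains is $Q_we^{-x}+(P_w-Q_w)e^{-\delta x}$. ∎

### C.2 Proof of Theorem 4.2

**(a)** Let $U_t=1-e^{-E_{t,w_t}}$. For a fixed text, the $U_t$ are i.i.d. uniform. So the stated test is the Neyman–Pearson test that defines $\pi_n(\alpha)$.

For watermarked text, sum Thm. 4.1(d) over $w$. Given the past, the delay is stochastically at most (9). Since $P_w\le1/k$, the conditional law of $U_t$ is stochastically at most the law with density $f$. Sequential quantile coupling gives i.i.d. variables $U_t^*\ge U_t$ with density $f$. Because $f$ is decreasing, $\sum_t\log f(U_t)\ge\sum_t\log f(U_t^*)$. The power is therefore at least $\pi_n(\alpha)$.

**(b)** Draw independent flat pairs at all prefixes, and put $\epsilon=4k^2/N$. By Lemma B.4, for almost every value of $\zeta$ the text satisfies
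$$\mathbb P(w_t\in S\mid w_{<t})\le F(|S|/N)+\epsilon\qquad\text{for all }t\text{ and }S.\tag{14}$$

We claim that for every process satisfying (14), and every $\varphi:\mathcal W^n\to[0,1]$ with uniform average $\bar a$,
$$\mathbb E\varphi(w_{1:n})\le\pi_n(\bar a)+n\epsilon .$$
The case $n=0$ holds with $\pi_0(a)=a$. For the inductive step, let $a_w$ be the uniform average of $\varphi(w,\cdot)$. Conditioning on $w_1$ gives
$$\mathbb E\varphi\le\mathbb E\pi_{n-1}(a_{w_1})+(n-1)\epsilon.$$
Let $a(u)$ be the decreasing rearrangement of $(a_w)$ as a step function on $[0,1]$. The function $\pi_{n-1}$ is nondecreasing with values in $[0,1]$. Integrating (14) over level sets therefore gives
$$\mathbb E\pi_{n-1}(a_{w_1})\le\int_0^1\pi_{n-1}(a(u))f(u)\,du+\epsilon .$$
The integral is the power of the test that reads $u_1$ and then applies the best level-$a(u_1)$ test to $u_{2:n}$. That test has level $\bar a$, so the integral is at most $\pi_n(\bar a)$. This proves the claim.

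Apply the claim to $\varphi(\zeta,\cdot)$, whose uniform average satisfies $\mathbb E\bar a(\zeta)\le\alpha$. Since $\pi_n$ is concave and nondecreasing, Jensen's inequality bounds the power, averaged over the random model, by $\pi_n(\alpha)+n\epsilon$. Some model in $\mathcal C$ has power at most this average. ∎
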